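\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}
\title{Device Sampling for Federated Learning: The Gap to Centralized Training for Every Error Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FedL) on a sample of devices is often analyzed through the distance between its model and that of centralized gradient descent. The bound of Wang et al.\ (INFOCOM 2021) on this gap adds up the norms of the gradient errors. It is confined to one aggregation period, convex $\beta$-smooth losses, and step sizes up to $1/\beta$. We determine the worst-case gap within a factor of $4$ for \emph{each individual sequence} of gradient errors. The result holds for any number of aggregations, any sampled sets and weights, time-varying datasets, convex or non-convex smooth losses, and every step size. The answer is an explicit seminorm that measures how far errors made at different times can be relied on to cancel. Using it, we find the optimal worst-case gap, up to absolute constants, for a server that chooses devices with advance knowledge of all the errors. For convex losses this gap grows as $T^{3/4}$ over $T$ steps, whereas uniformly random sampling achieves $T^{1/2}$ in root mean square.
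\end{abstract}

\section{Introduction}
\noindent Phones, vehicles and sensors collect more data than can be sent to a data center. Federated learning (FedL)~\cite{mcmahan} keeps the data at the edge: devices run gradient descent locally, and a server averages their models from time to time. In a large network only a few devices take part in each aggregation, and device-to-device (D2D) offloading may alter their datasets along the way. The gradients that drive training are therefore inexact, with errors whose size and direction change over time.

Wang et al.~\cite{source} base their sampling and offloading design on a bound for the effect of these errors. They assume convex, Lipschitz, $\beta$-smooth losses and a step size $\eta\le1/\beta$. Their Theorem~1 compares the FedL model $w_\cS$ with a centralized model $v$, at $T$ local steps after the two were synchronized:
\begin{equation}\label{eq:source}
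\|w_\cS(T)-v(T)\|\le\frac1\beta\sum_{t=1}^{T}\Big(\delta_\cS\,(2^{t-1}-1)+\|\hat\zeta(t)\|\Big).
\end{equation}
Here $\hat\zeta(t)$ is the gradient error caused by sampling, and $\delta_\cS$ bounds the average dissimilarity of the sampled devices during the period.

The exponential factor can be lowered by standard non-expansiveness arguments. A more basic limitation survives any such refinement: a bound that sees only norms cannot tell errors that accumulate from errors that cancel. We therefore fix the error \emph{vectors} and ask for the largest gap that any losses can produce with them. We answer this question within a factor of $4$, and we do so without the convexity, Lipschitz, step size and single-period restrictions of~\eqref{eq:source}.

\subsection{Related Work}
The bound~\eqref{eq:source} builds on the analysis in~\cite{adaptive} and is retained in the extended version~\cite{journal} of~\cite{source}. For convex losses, non-expansiveness of gradient steps bounds the distance between two trajectories by the sum of the error norms~\cite{hardt}. Related deviation bounds appear in~\cite{ahn,amir}, and we follow~\cite{amir} in measuring errors along the reference trajectory. Sharp or nearly sharp rates for the loss of local SGD are given in~\cite{glasgow,patel24,patel26}. The lower bounds in these works concern the worst errors of a given magnitude. Ours holds for every prescribed sequence.

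Cancellation has been used in upper bounds through partial sums of errors, in stochastic approximation~\cite{benaim} and in FedL with structured participation~\cite{wangji,cho}. The closest work in this direction is that of Koloskova et al.~\cite{koloskova}. They combine perturbed iterate analysis~\cite{mania} with restarts about every $1/(\eta\beta)$ steps to bound the average loss under correlated random noise, and they show tightness for two noise patterns. We study the distance between trajectories, allow local steps, and prove tightness for all patterns.

Performance estimation~\cite{drori,taylor} expresses finite-horizon worst cases as semidefinite programs, and we use its interpolation theorem. We also use the adjoint method for linear recursions, and the classical fact that many small projections can turn a vector with little loss of length. The main new step is a construction that realizes any path satisfying a few convex constraints as an adjoint path, simultaneously across devices and aggregations.

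\subsection{Motivating Toy Example}\label{ss:toy}
Consider two devices with equal amounts of data, of which only the first is sampled. Let the losses be convex, let $\eta=1/\beta$, and let $T$ be even. Suppose the sampling error has norm $\sigma$ at every step. The table lists three error patterns, with all entries in units of $\eta\sigma$. Its last column is verified in Appendix~\ref{app:sampling}.
\begin{center}
\begin{tabular}{lccc}
\hline
Error directions & Sum of norms & Norm of sum & Worst-case gap\\
\hline
All equal & $T$ & $T$ & $\Theta(T)$\\
Mutually orthogonal & $T$ & $T^{1/2}$ & $\Theta(T^{3/4})$\\
Alternating in sign & $T$ & $0$ & $\Theta(T^{1/2})$\\
\hline
\end{tabular}
\end{center}
A bound based on norms must give at least $T$ in all three rows. Adding the error vectors is too optimistic, because curvature can turn the current gap toward the errors that come next.

\subsection{Outline and Summary of Contributions}
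\begin{itemize}
\item We model FedL with arbitrary sampled sets, weights and aggregation times, against a centralized model that is never resynchronized (Sec.~\ref{s:model}).
\item We determine the worst-case gap for every error sequence within a factor of $4$. We also derive an explicit formula for its sampling part and a term-by-term strengthening of~\eqref{eq:source} (Sec.~\ref{s:bound}).
\item We determine the best guarantee obtainable by selecting devices from their gradient errors, and show that random selection beats it by a polynomial factor (Sec.~\ref{s:sampling}).
\end{itemize}

\section{System and Learning Model}\label{s:model}
\noindent We first describe the devices (Sec.~\ref{ss:dev}) and then the two training processes (Sec.~\ref{ss:ml}).

\subsection{Edge Device Model}\label{ss:dev}
The devices are $\cN=\{1,\dots,N\}$ and the steps are $t=1,\dots,T$. At step $t$, device $i$ holds a share $q_i(t)$ of the network's data and has local loss $F_{i,t}:\R^p\to\R$. The global loss is $F_t=\sum_{i\in\cN}q_i(t)F_{i,t}$. The dependence on $t$ is arbitrary, so any offloading pattern is covered.

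A \emph{schedule} consists of aggregation times $0=t_0<\dots<t_K=T$, sampled sets $\cS_k\subseteq\cN$, and weights $a_{k,i}>0$ with $\sum_{i\in\cS_k}a_{k,i}=1$. Period $k$ is $\cT_k=\{t_{k-1}+1,\dots,t_k\}$. Sums weighted by $a_{k,i}$ run over $i\in\cS_k$. For any sequence, $\Delta z(t)$ denotes $z(t)-z(t-1)$.

\subsection{Distributed Machine Learning Model}\label{ss:ml}
In period $k$, each $i\in\cS_k$ starts from $w_i(t_{k-1})=w_\cS(t_{k-1})$. For $t\in\cT_k$,
\[
w_i(t)=w_i(t-1)-\eta\nabla F_{i,t}(w_i(t-1)),\qquad w_\cS(t)=\sum_i a_{k,i}w_i(t).
\]
The centralized model starts from $v(0)=w_\cS(0)$ and follows
\[
v(t)=v(t-1)-\eta\nabla F_t(v(t-1)).
\]
The \emph{gap} is $\|w_\cS(T)-v(T)\|$. The quantity in~\eqref{eq:source} is the case $K=1$.

\section{Developing the Two-Sided Bound}\label{s:bound}
\noindent After the definitions (Sec.~\ref{ss:def}), we state the main theorem (Sec.~\ref{ss:main}) and put its bound in explicit form (Sec.~\ref{ss:explicit}).

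\subsection{Definitions and Assumptions}\label{ss:def}
\begin{assumption}\label{as}
For some real numbers $\mu<\beta$, each function $F_{i,t}-\frac\mu2\|\cdot\|^2$ is convex and $(\beta-\mu)$-smooth.
\end{assumption}
The case $\mu=0$ gives convex $\beta$-smooth losses, $\mu>0$ gives strongly convex ones, and $\mu=-\beta$ gives all $\beta$-smooth losses. For any $\eta>0$, put
\[
\lambda=\begin{cases}1-\eta\mu,&\eta(\mu+\beta)\le2,\\ 1-\eta\beta,&\text{otherwise},\end{cases}
\qquad h=\frac{\eta(\beta-\mu)}{|\lambda|}\in(0,2],\qquad \omega=\frac{2-h}{h}.
\]
If $\mu=0$ and $\eta\le1/\beta$, then $\lambda=1$, $h=\eta\beta$ and $1/h\le\omega\le2/h$.

\begin{definition}[Gradient errors]
The error of device $i\in\cN$ at step $t$ is
\[
\xi_i(t)=\nabla F_{i,t}(v(t-1))-\nabla F_t(v(t-1)).
\]
For $t\in\cT_k$ and $i\in\cS_k$, it splits into the sampling error $\zeta(t)=\sum_j a_{k,j}\xi_j(t)$ and the local deviation $\delta_i(t)=\xi_i(t)-\zeta(t)$.
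\end{definition}
The errors satisfy $\sum_{i\in\cN}q_i(t)\xi_i(t)=0$ for all $t$. We call any family $\xi$ of vectors in $\R^p$ with this property an \emph{error array}.

\begin{definition}[Worst-case gap]
Fix $\mu,\beta,\eta$, the shares and the schedule. For an error array $\xi$, let $G(\xi)$ be the supremum of the gap over all dimensions $p'\ge p$, initial models and losses satisfying Assumption~\ref{as} whose errors equal $\xi$, padded with zeros.
\end{definition}

\begin{definition}[Probes]\label{def:probe}
A probe $\phi$ consists of vectors $\bar\phi_0,\dots,\bar\phi_K$ and $\phi_{k,i}(t)$, for $i\in\cS_k$ and $t_{k-1}\le t\le t_k$, such that
\begin{align}
&\phi_{k,i}(t_k)=\bar\phi_k, &&\textstyle\sum_i a_{k,i}\phi_{k,i}(t_{k-1})=\bar\phi_{k-1},\label{eq:P1}\\
&\|\phi_{k,i}(t)\|\le1, &&\|\Delta\phi_{k,i}(t)\|\le h\quad(t\in\cT_k),\label{eq:P2}\\
&E_{k,i}\le1, &&\textstyle\sum_k\sum_i a_{k,i}(E_{k,i}+V_{k,i})\le1,\label{eq:P3}
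\end{align}
where $E_{k,i}=\omega\sum_{t\in\cT_k}\|\Delta\phi_{k,i}(t)\|^2$ and $V_{k,i}=\|\phi_{k,i}(t_{k-1})-\bar\phi_{k-1}\|^2$. We set
\[
[\phi,\xi]=\sum_{k}\sum_i\sum_{t\in\cT_k}a_{k,i}\lambda^{T-t}\langle\phi_{k,i}(t),\xi_i(t)\rangle,
\qquad \|\xi\|_\star=\max_{\phi\text{ a probe}}\,[\phi,\xi].
\]
\end{definition}
The probes form a compact, convex, symmetric set. Hence $\|\cdot\|_\star$ is a seminorm. It is the value of a second-order cone program in which the losses do not appear.

\subsection{Matching Upper and Lower Bounds}\label{ss:main}
\begin{theorem}[Gap between sampled FedL and centralized learning for each error array]\label{thm:main}
For all $\mu<\beta$ and $\eta>0$, all shares, every schedule and every error array $\xi$,
\[
\frac\eta4\,\|\xi\|_\star\;\le\;G(\xi)\;\le\;\eta\,\|\xi\|_\star .
\]
A gap of at least $\frac\eta4\|\xi\|_\star$ is attained in $\R^{p+2}$ by local losses that do not depend on $t$. If $\mu=0$, these losses can also be taken Lipschitz.
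\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper} for the upper bound and Appendix~\ref{app:lower} for the lower bound.
\end{proof}
Thus no dimension-free bound computed from the errors, the shares, the schedule and $\mu,\beta,\eta$ can beat ours by more than a factor of $4$ on any input. The Lipschitz constant in the last statement depends on the instance. It enters neither~\eqref{eq:source} nor our bound.

\subsection{Explicit Form of the Bound}\label{ss:explicit}
With one device per period, Definition~\ref{def:probe} reduces to the following seminorm of a single sequence $z$:
\begin{equation}\label{eq:circ}
\|z\|_\circ=\max\Big\{\sum_{t=1}^T\lambda^{T-t}\langle\psi(t),z(t)\rangle:\ \|\psi(t)\|\le1,\ \ \omega\sum_{t=1}^T\|\Delta\psi(t)\|^2\le1,\ \ \|\Delta\psi(t)\|\le h\Big\}.
\end{equation}

\begin{proposition}[Separating sampling error from local deviation]\label{prop:explicit}
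Suppose $h<2$.

(a) $\frac13\big(\|\zeta\|_\circ+\|\delta\|_\star\big)\le\|\xi\|_\star\le\|\zeta\|_\circ+\|\delta\|_\star$.

(b) Let $Z(t)=\sum_{s=1}^t\lambda^{T-s}\zeta(s)$. Then
\begin{equation}\label{eq:three}
\|\zeta\|_\circ=\min\Big\{\sum_{t=1}^T\|\Delta A(t)\|+\Big(\frac1\omega\sum_{t=1}^{T}\|B(t)\|^2\Big)^{1/2}+h\sum_{t=1}^{T}\|C(t)\|\Big\},
\end{equation}
where the minimum is over all splittings $Z=A+B+C$ in which $B$ and $C$ vanish at $0$ and $T$.

(c) Let $W_i(t)=\sum_{s=t_{k-1}+1}^t\lambda^{T-s}\delta_i(s)$, and let $\sum'$ run over all $k$, $i\in\cS_k$ and $t_{k-1}<t<t_k$. Then
\[
\|\delta\|_\star\le\min\Big\{{\sum}'a_{k,i}|\lambda|^{T-t}\|\delta_i(t)\|,\ \Big(\frac1\omega{\sum}'a_{k,i}\|W_i(t)\|^2\Big)^{1/2},\ h\,{\sum}'a_{k,i}\|W_i(t)\|\Big\}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:explicit}.
\end{proof}
Each term of~\eqref{eq:three} corresponds to a known technique: adding norms~\cite{hardt}, perturbed iterates~\cite{mania,koloskova}, and summation by parts. Theorem~\ref{thm:main} shows that this list is complete. Once the cumulative sampling error is split optimally among the three, no other argument can gain more than a constant factor.

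These results also show where the factor $2^{t-1}$ in~\eqref{eq:source} belongs. Take $\eta=1/\beta$, $K=1$, $T\ge2$, and two equally weighted devices with constant errors $\pm\sigma b$, where $\|b\|=1$. If $\mu=0$, part (c) gives $G\le\eta\sigma(T-1)$. If $\mu=-\beta$, then $\lambda=2$ and $h=\omega=1$. Part (c) and the probe equal to $\pm b/2$ before time $T$ and to $0$ at time $T$ then give $G=\Theta(\eta\sigma2^T)$. Exponential growth is thus the correct behavior for non-convex losses.

In~\cite{source} the errors are evaluated at $w_\cS$ instead of $v$. Our method applies to those quantities as well. As in the proof given there, the weights and dissimilarity bounds below are fixed within the period, and each error uses the datasets of the current step.

\begin{corollary}[Bound in the variables of~\cite{source}]\label{cor}
Let $\mu=0$, $\eta\le1/\beta$ and $K=1$. Write $a_i=a_{1,i}$, $F_{\cS,t}=\sum_i a_iF_{i,t}$ and $\hat\zeta(t)=\nabla(F_{\cS,t}-F_t)(w_\cS(t-1))$. Suppose that $\|\nabla(F_{i,t}-F_{\cS,t})(w_\cS(t-1))\|\le\hat\delta_i$ for all $t$, and put $\delta_\cS=\sum_i a_i\hat\delta_i$ and $\delta_{\rm rms}=(\sum_i a_i\hat\delta_i^2)^{1/2}$. Then
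\begin{equation}\label{eq:cor}
\|w_\cS(T)-v(T)\|\le\eta\|\hat\zeta\|_\circ+\eta\sum_{s=0}^{T-1}\min\big\{\delta_\cS((1+h)^s-1),\ hs\,\delta_{\rm rms}\big\}.
\end{equation}
For every sequence $\hat\zeta$, the supremum of the gap over networks with this sampling error and $\hat\delta_i=0$ is at least $\frac\eta4\|\hat\zeta\|_\circ$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}
Since $\|\hat\zeta\|_\circ\le\sum_t\|\hat\zeta(t)\|$ and $h\le1$, inequality~\eqref{eq:cor} implies~\eqref{eq:source} term by term. Its second term is a routine estimate, and the contribution lies in the first.

\section{Limits of Smart Device Sampling}\label{s:sampling}
\noindent We now let the server choose the sampled sets and weights. Throughout this section $\mu=0$, $\eta\le1/\beta$, $q_i(t)=1/N$, $t_k=k\tau$, and $|\cS_k|\le S\le N/2$.

\subsection{Sampling Based on Gradient Errors}
Suppose the server is shown the errors of all $N$ devices at all $T$ steps before training begins. The best gap it can guarantee with a deterministic choice is
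\[
G^*=\sup_{\xi}\ \inf_{(\cS_k),\,(a_{k,i})}G(\xi),
\]
where $\xi$ ranges over error arrays of any dimension with $\|\xi_i(t)\|\le\sigma$. The array is fixed before the schedule, so bounding $G^*$ from below requires a lower bound for whichever sampling errors the server produces. Theorem~\ref{thm:main} supplies one.

\begin{theorem}[Optimal gap of error-based sampling]\label{thm:sampling}
Let $\ell=\min\{T,\sqrt{T/h}\}$, $J=\lceil\ell/\tau\rceil$ and
\[
\Gamma=\frac{T}{\sqrt{SJ}}+(\tau-1)\min\{hT,\sqrt{hT},K\}.
\]
Then $\eta\sigma\Gamma/216\le G^*\le4\eta\sigma\Gamma$. For fixed $h,\tau,S$ and $T\to\infty$, we have $\Gamma\sim h^{1/4}(\tau/S)^{1/2}\,T^{3/4}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sampling}.
\end{proof}
The proof shows that $\ell$ is the length of the window over which sampling errors should be balanced. For long runs it is much larger than $1/(\eta\beta)$.

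\subsection{Comparison with Random Sampling}
The losses behind Theorem~\ref{thm:sampling} anticipate the schedule, which is impossible when the schedule is random. A standard perturbed iterate argument gives the following comparison.

\begin{proposition}[Gap of uniform sampling]\label{prop:random}
Fix any losses whose errors satisfy $\|\xi_i(t)\|\le\sigma$. If the $\cS_k$ are independent uniform subsets of size $S$ with equal weights, then
\[
\mathbb{E}\|w_\cS(T)-v(T)\|^2\le\eta^2\sigma^2\tau T\,(1/S+h\tau).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:random}.
\end{proof}
For fixed $h,\tau,S$, the worst-case gap of every deterministic rule based on the error array therefore exceeds the root mean square gap of uniform sampling by a factor $\Omega(T^{1/4})$.

\section{Conclusion and Future Work}
\noindent We determined, within a factor of $4$, how far sampled FedL can move from centralized learning under each sequence of gradient errors. This led to the optimal rate of error-based device selection. We do not claim that the constant $4$ is the best possible. Our lower bounds leave the Lipschitz constant unrestricted, and that of Theorem~\ref{thm:sampling} uses dimension $NK+2$. Prescribing either quantity, or letting the server react to the FedL iterates, may give smaller gaps.

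\appendices
\section{}\label{app:upper}
\noindent We use two elementary facts. First, for vectors $u$ and $g$,
\begin{equation}\label{eq:secant}
\begin{aligned}
g=Mu\text{ for some symmetric }0\preceq M\preceq hI
&\iff\|g\|^2\le h\langle g,u\rangle\\
&\iff\|u\|^2-\|u-g\|^2\ge\omega\|g\|^2 .
\end{aligned}
\end{equation}
The first forward implication follows from $M^2\preceq hM$. For its converse take $M=gg^\top/\langle g,u\rangle$, or $M=0$ if $g=0$. The second equivalence follows by expanding the square.

Second, $[1-\eta\beta,1-\eta\mu]=\lambda\cdot[1-h,1]$. Hence the relation
\begin{equation}\label{eq:HM}
I-\eta H=\lambda(I-M)
\end{equation}
is a bijection between symmetric matrices $\mu I\preceq H\preceq\beta I$ and $0\preceq M\preceq hI$.

A convex $L$-smooth function $f$ satisfies $\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle$ \cite[Thm.~2.1.5]{nesterov}. Apply this to $F_{i,t}-\frac\mu2\|\cdot\|^2$, and use the first equivalence in~\eqref{eq:secant} with $\beta-\mu$ in place of $h$. For any $x,y$ we obtain a symmetric $\mu I\preceq H\preceq\beta I$ with $\nabla F_{i,t}(x)-\nabla F_{i,t}(y)=H(x-y)$. Consequently $e_i=w_i-v$ satisfies, within each period,
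\begin{equation}\label{eq:rec}
e_i(t)=\lambda(I-M_{i,t})e_i(t-1)-\eta\xi_i(t),\qquad 0\preceq M_{i,t}\preceq hI .
\end{equation}

Given a unit vector $U_K$, define the adjoint path backward in time by
\begin{equation}\label{eq:adj}
u_{k,i}(t_k)=U_k,\qquad u_{k,i}(t-1)=(I-M_{i,t})u_{k,i}(t),\qquad U_{k-1}=\sum_i a_{k,i}u_{k,i}(t_{k-1}).
\end{equation}
By~\eqref{eq:rec} and the symmetry of $M_{i,t}$,
\[
\lambda^{T-t}\langle u_{k,i}(t),e_i(t)\rangle-\lambda^{T-t+1}\langle u_{k,i}(t-1),e_i(t-1)\rangle=-\eta\lambda^{T-t}\langle u_{k,i}(t),\xi_i(t)\rangle .
\]
Multiply by $a_{k,i}$ and sum over $t$, $i$ and $k$. The $u_{k,i}$ agree at the end of a period, the $e_i$ agree at its start, and $e_i(0)=0$. The sum therefore telescopes to
\begin{equation}\label{eq:dual}
\langle U_K,w_\cS(T)-v(T)\rangle=-\eta\,[u,\xi].
\end{equation}

We check that $u$ is a probe with $\bar\phi_k=U_k$. Condition~\eqref{eq:P1} is part of~\eqref{eq:adj}. Condition~\eqref{eq:P2} follows from $\|I-M_{i,t}\|\le1$ and $\|M_{i,t}\|\le h$. By~\eqref{eq:secant},
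\[
E_{k,i}\le\|U_k\|^2-\|u_{k,i}(t_{k-1})\|^2\le1 .
\]
Since $\sum_i a_{k,i}\|u_{k,i}(t_{k-1})\|^2=\|U_{k-1}\|^2+\sum_i a_{k,i}V_{k,i}$, we get
\[
\sum_i a_{k,i}(E_{k,i}+V_{k,i})\le\|U_k\|^2-\|U_{k-1}\|^2 .
\]
Summing over $k$ gives~\eqref{eq:P3}. The projection of $u$ onto the first $p$ coordinates is again a probe, so $|[u,\xi]|\le\|\xi\|_\star$. Taking $U_K$ parallel to $w_\cS(T)-v(T)$ in~\eqref{eq:dual} proves the upper bound.

\section{}\label{app:lower}
\noindent Let $\phi$ be a probe with $[\phi,\xi]=\|\xi\|_\star$, and let $c=1/4$. We add one coordinate to turn $c\phi$ into an adjoint path, and a second to remove the dependence of the losses on time.

\emph{Step 1: lifting the probe.} We construct vectors $U_k=(c\bar\phi_k,\rho_k)$ and $u_{k,i}(t)=(c\phi_{k,i}(t),r_{k,i}(t))$ in $\R^{p+1}$ that satisfy~\eqref{eq:adj} for suitable matrices. Put $m_k=\sum_i a_{k,i}(E_{k,i}+V_{k,i})$, so that $\sum_k m_k\le1$. Choose $\rho_K\ge0$ with $\|U_K\|=1$. We proceed backward in $k$, maintaining
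\begin{equation}\label{eq:ind}
\rho_k\ge0,\qquad\|U_k\|^2\ge1-3c^2\sum_{l>k}m_l .
\end{equation}
Given $U_k$, define $r_{k,i}(t)\ge0$ by
\begin{equation}\label{eq:lift}
r_{k,i}(t)^2=\|U_k\|^2-2c^2\omega\sum_{s=t+1}^{t_k}\|\Delta\phi_{k,i}(s)\|^2-c^2\|\phi_{k,i}(t)\|^2 .
\end{equation}
By~\eqref{eq:P2}, \eqref{eq:P3} and~\eqref{eq:ind}, the right side is at least $1-6c^2=10c^2$. Thus $r_{k,i}(t)\ge3c$. Also $u_{k,i}(t_k)=U_k$.

Fix $t\in\cT_k$, drop the indices $k,i$, and let $d=\|\Delta\phi(t)\|$. Since $\omega d\le\omega h\le2$,
\[
|r(t)^2-r(t-1)^2|\le2c^2\omega d^2+2c^2d\le6c^2d .
\]
Dividing by $r(t)+r(t-1)\ge6c$ gives $|\Delta r(t)|\le cd$. Therefore
\[
\omega\|\Delta u(t)\|^2\le2c^2\omega d^2=\|u(t)\|^2-\|u(t-1)\|^2,
\]
where the equality is~\eqref{eq:lift}. By~\eqref{eq:secant}, there is a symmetric $0\preceq M_{i,t}\preceq hI$ with $u(t-1)=(I-M_{i,t})u(t)$.

It remains to treat the averaging. Write $r_i=r_{k,i}(t_{k-1})$ and set $\rho_{k-1}=\sum_i a_{k,i}r_i$. By~\eqref{eq:P1}, the last identity in~\eqref{eq:adj} holds. Let $\tilde r=(\|U_k\|^2-c^2\|\bar\phi_{k-1}\|^2)^{1/2}\ge3c$. By~\eqref{eq:lift},
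\[
|r_i^2-\tilde r^2|\le2c^2\big(E_{k,i}+\sqrt{V_{k,i}}\big).
\]
Using $r_i+\tilde r\ge6c$ and $E_{k,i}\le1$, we get $(r_i-\tilde r)^2\le\frac29c^2(E_{k,i}+V_{k,i})$. The mean minimizes the weighted squared deviation, so $\sum_i a_{k,i}(r_i-\rho_{k-1})^2\le\frac29c^2m_k$. Hence
\begin{align*}
\|U_{k-1}\|^2&=\sum_i a_{k,i}\Big(\|u_{k,i}(t_{k-1})\|^2-\|u_{k,i}(t_{k-1})-U_{k-1}\|^2\Big)\\
&\ge\|U_k\|^2-c^2\sum_i a_{k,i}(2E_{k,i}+V_{k,i})-\tfrac29c^2m_k\ \ge\ \|U_k\|^2-3c^2m_k .
\end{align*}
This proves~\eqref{eq:ind} for $k-1$.

\emph{Step 2: quadratic losses.} Let $H_{i,t}$ correspond to $M_{i,t}$ under~\eqref{eq:HM}, and let $H_{i,t}=\mu I$ when $i$ is not sampled at step $t$. On $\R^{p+1}$ take
\[
Q_{i,t}(z)=\tfrac12z^\top H_{i,t}z+\langle(\xi_i(t),0),z\rangle
\]
and start from $0$. Since $\sum_{i\in\cN}q_i(t)\xi_i(t)=0$, the centralized model stays at $0$ and the errors are $(\xi_i(t),0)$. The recursion~\eqref{eq:rec} holds with the matrices of Step~1. By~\eqref{eq:dual}, the gap is at least $\eta c[\phi,\xi]=\frac\eta4\|\xi\|_\star$.

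\emph{Step 3: losses independent of time.} Put $L=\beta-\mu$. By the interpolation theorem of~\cite[Thm.~4]{taylor}, finitely many triples $(x_j,g_j,f_j)$ are points, gradients and values of a convex $L$-smooth function if and only if
\begin{equation}\label{eq:interp}
f_j-f_l-\langle g_l,x_j-x_l\rangle-\frac1{2L}\|g_j-g_l\|^2\ge0\qquad\text{for all }j,l .
\end{equation}
Choose $\nu\in(\mu,\beta)$ with $1-\eta\nu\notin\{-1,0,1\}$. For $R>0$, the numbers $y_t=R(1-\eta\nu)^t$ are distinct. The functions
\[
P_{i,t}(z,y)=Q_{i,t}(z)+\tfrac\nu2y^2-\tfrac\mu2\|(z,y)\|^2
\]
on $\R^{p+2}$ are convex and $L$-smooth.

Fix a device $i$. For each $t$, record the value and gradient of $P_{i,t}$ at $(0,y_{t-1})$. If $i$ is sampled at step $t$, also record them at $(z,y_{t-1})$, where $z$ is the point at which it evaluates its gradient in Step~2. Two records with the same $t$ satisfy~\eqref{eq:interp}. For records from steps $t\ne t'$, the left side of~\eqref{eq:interp} equals a quantity independent of $R$ plus
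\[
\frac{\nu-\mu}{2}\Big(1-\frac{\nu-\mu}{L}\Big)(y_{t-1}-y_{t'-1})^2 .
\]
This term tends to infinity with $R$. So for one large $R$, the records of each device $i$ have a convex $L$-smooth interpolant $P_i$.

The losses $F_i=P_i+\frac\mu2\|\cdot\|^2$ satisfy Assumption~\ref{as}, and their gradients at the recorded points are $(\nabla Q_{i,t}(z),\nu y_{t-1})$. Start from $(0,R)$. By induction on $t$, each local and centralized iterate is that of Step~2 with $y_t$ appended. The errors are $(\xi_i(t),0,0)$, and the gap is unchanged.

Finally, let $\mu=0$. Restrict the conjugate $F_i^*$ to a closed ball about $0$ that contains all recorded gradients, and conjugate back. The restricted function is $1/\beta$-strongly convex with bounded domain, so the new loss is convex, $\beta$-smooth and Lipschitz. The relations $x_j\in\partial F_i^*(g_j)$ survive the restriction, so the recorded gradients are preserved.

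\section{}\label{app:explicit}
\noindent (a) For a probe $\phi$, let $\psi(t)=\sum_i a_{k,i}\phi_{k,i}(t)$. By~\eqref{eq:P1} this is consistent at the aggregation times, and by Jensen's inequality it is feasible in~\eqref{eq:circ}. Moreover,
\[
[\phi,\xi]=\sum_t\lambda^{T-t}\langle\psi(t),\zeta(t)\rangle+[\phi,\delta].
\]
Hence $\big|\|\xi\|_\star-\|\delta\|_\star\big|\le\|\zeta\|_\circ$. Conversely, giving all devices the same feasible $\psi$ yields a probe with $[\phi,\delta]=0$. So $\|\zeta\|_\circ\le\|\xi\|_\star$, and then $\|\delta\|_\star\le2\|\xi\|_\star$.

(b) We may take $\psi(0)=\psi(1)$. Then~\eqref{eq:circ} is the support function, evaluated at $\Delta Z$, of an intersection of three closed convex sets of sequences $(\psi(1),\dots,\psi(T))$. Each has $0$ in its interior. The support function of such an intersection is the infimal convolution of the three support functions, and the infimum is attained \cite[Cor.~16.4.1]{rock}.

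The first support function, at $\Delta A$, is $\sum_t\|\Delta A(t)\|$. The other two sets are invariant under adding a constant to $\psi$. Their support functions at $\Delta X$, where $X(0)=0$, are therefore infinite unless $X(T)=0$. In that case
\[
\sum_{t=1}^T\langle\psi(t),\Delta X(t)\rangle=-\sum_{t=1}^{T-1}\langle\Delta\psi(t+1),X(t)\rangle .
\]
Maximizing over the increments gives the second and third terms of~\eqref{eq:three}.

(c) Since $\sum_i a_{k,i}\delta_i(t)=0$, the terms of $[\phi,\delta]$ with $t=t_k$ sum to zero. This gives the first bound. For the same reason we may replace $\phi_{k,i}(s)$ by $\phi_{k,i}(s)-\bar\phi_k=-\sum_{t=s}^{t_k-1}\Delta\phi_{k,i}(t+1)$, which gives
\[
[\phi,\delta]=-{\sum}'a_{k,i}\langle\Delta\phi_{k,i}(t+1),W_i(t)\rangle .
\]
The second bound follows from Cauchy--Schwarz and~\eqref{eq:P3}, and the third from~\eqref{eq:P2}.

\section{}\label{app:cor}
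\noindent Let $d_i=w_i-w_\cS$ and $x=w_\cS-v$. As in Appendix~\ref{app:upper},
\[
\eta\big(\nabla F_{i,t}(w_i(t-1))-\nabla F_{i,t}(w_\cS(t-1))\big)=M_{i,t}d_i(t-1)
\]
with $0\preceq M_{i,t}\preceq hI$. Put $g(t)=\sum_i a_iM_{i,t}d_i(t-1)$. For some $0\preceq M_t\preceq hI$,
\begin{align*}
x(t)&=(I-M_t)x(t-1)-\eta\hat\zeta(t)-g(t),\\
d_i(t)&=(I-M_{i,t})d_i(t-1)+g(t)-\eta\nabla(F_{i,t}-F_{\cS,t})(w_\cS(t-1)).
\end{align*}
The first line is~\eqref{eq:rec} for one device, so $\|x(T)\|\le\eta\|\hat\zeta\|_\circ+\sum_t\|g(t)\|$.

Let $\epsilon(t)=\sum_i a_i\|d_i(t)\|$, so that $\epsilon(0)=0$ and $\|g(t)\|\le h\epsilon(t-1)$. The second line gives $\epsilon(t)\le(1+h)\epsilon(t-1)+\eta\delta_\cS$, and thus $h\epsilon(s)\le\eta\delta_\cS((1+h)^s-1)$. Also, adding $g(t)$ centers the vectors $(I-M_{i,t})d_i(t-1)$, which does not increase their weighted root mean square. The root mean square of the $d_i$ thus grows by at most $\eta\delta_{\rm rms}$ per step, so $\epsilon(s)\le\eta s\,\delta_{\rm rms}$. This proves~\eqref{eq:cor}.

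For the last claim, apply Step~1 of Appendix~\ref{app:lower} to a maximizer of~\eqref{eq:circ} for $\hat\zeta$, obtaining matrices $M_t$. Take one sampled device with share $q$ and zero loss, and one unsampled device with loss
\[
\frac1{2\eta}z^\top M_tz-\frac{1}{1-q}\langle(\hat\zeta(t),0),z\rangle .
\]
Starting from $0$, we have $w_\cS\equiv0$, the sampling error is $\hat\zeta$, and $x(t)=(I-(1-q)M_t)x(t-1)-\eta(\hat\zeta(t),0)$. By~\eqref{eq:dual}, the limit of $\|x(T)\|$ as $q\to0$ is at least $\frac\eta4\|\hat\zeta\|_\circ$.

\section{}\label{app:sampling}
\noindent Note that $1\le J\le K$. Divide time into windows of $m=J\tau$ steps, the last of which may be shorter.

\emph{Upper bound.} For any schedule, $\sum_i a_{k,i}\|\delta_i(t)\|^2\le\sigma^2$. Proposition~\ref{prop:explicit}(c) and $1/\omega\le h$ give
\[
\|\delta\|_\star\le\sigma(\tau-1)\min\{K,\sqrt{hT},hT\}.
\]
Now draw the $\cS_k$ as in Proposition~\ref{prop:random}. If $N$ vectors of norm at most $Y$ sum to zero, the mean of a uniform sample of $S$ of them has expectation zero and second moment at most $Y^2/S$. By independence, the sum of $\zeta$ over any fixed set of steps within a window has second moment at most $J\tau^2\sigma^2/S$.

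If $J=1$, then $\mathbb{E}\|\zeta\|_\circ\le\sum_t\mathbb{E}\|\zeta(t)\|\le\sigma T/\sqrt S$. If $J\ge2$, then $J\le2\ell/\tau$, and so $\sqrt{hT}\le T/\ell\le2K/J$. In~\eqref{eq:three}, let $A(t)$ be the value of $Z$ at the last window endpoint not after $t$, and take $B=Z-A$ and $C=0$. Then
\[
\mathbb{E}\|\zeta\|_\circ\le\big(\lceil K/J\rceil+\sqrt{hT}\big)\,\tau\sigma\sqrt{J/S}\le\frac{4\sigma T}{\sqrt{SJ}} .
\]
In both cases some schedule does at least as well as the expectation. Proposition~\ref{prop:explicit}(a) and Theorem~\ref{thm:main} give $G^*\le4\eta\sigma\Gamma$.

\emph{Lower bound.} Take $NK$ orthonormal vectors $b_{k,i}$, and for $t\in\cT_k$ set
\[
\xi_i(t)=\sigma\Big(b_{k,i}-\frac1N\sum_{j\in\cN}b_{k,j}\Big).
\]
Then $\sigma/\sqrt2\le\|\xi_i(t)\|\le\sigma$. Fix any sampled sets and weights. The sampling error equals a constant $\zeta_k$ in period $k$. The $\zeta_k$ are mutually orthogonal, and
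\[
\|\zeta_k\|^2=\sigma^2\Big(\sum_i a_{k,i}^2-\frac1N\Big)\ge\frac{\sigma^2}{2S}.
\]
We use the tent function $\Lambda_n(s)=\min\{s,n-s\}$. Its increments have size at most $1$, and $\sum_{s=1}^n\Lambda_n(s)\ge n(n-1)/4$.

First let $\alpha=\min\{h,\sqrt{h/T},1/\tau\}/\sqrt2$ and
\[
\phi_{k,i}(t_{k-1}+s)=\alpha\Lambda_\tau(s)\,\xi_i(t_k)/\|\xi_i(t_k)\| .
\]
This is a probe with all $\bar\phi_k=0$, because $\alpha\le h$, $\alpha\tau\le1$ and $\omega T\alpha^2\le1$. It gives
\begin{equation}\label{eq:low1}
\|\xi\|_\star\ge\frac\sigma8(\tau-1)\min\{hT,\sqrt{hT},K\}.
\end{equation}
Next we show that
\begin{equation}\label{eq:low2}
\|\xi\|_\star\ge\|\zeta\|_\circ\ge\frac{\sigma T}{46\sqrt{SJ}} .
\end{equation}
The first inequality was proved in Appendix~\ref{app:explicit}. If $hT\le1$, then $J=K$, and a constant $\psi$ gives $\|\zeta\|_\circ\ge\tau\|\sum_k\zeta_k\|\ge\sigma T/\sqrt{2SJ}$.

If $hT>1$, then $m\ge\ell=\sqrt{T/h}>1/h$, and in particular $m\ge2$. For each full window, let $d=J^{-1/2}\sum_k\zeta_k/\|\zeta_k\|$, with the sum over its periods. This is a unit vector. At the $s$-th step of the window put $\psi=\Lambda_m(s)\,d/(2m)$, and put $\psi=0$ elsewhere. This $\psi$ is feasible, since $1/(2m)\le h$ and $\omega T/(2m)^2\le1$. There are at least $K/(2J)$ full windows, and each contributes at least $\frac m{16}\,\sigma/\sqrt{2SJ}$. As $32\sqrt2<46$, inequality~\eqref{eq:low2} follows.

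Together, \eqref{eq:low1} and~\eqref{eq:low2} give $\sigma\Gamma\le54\|\xi\|_\star$. Theorem~\ref{thm:main} then gives $G(\xi)\ge\eta\sigma\Gamma/216$ for every choice of the server.

\emph{The toy example.} In Sec.~\ref{ss:toy} we have $h=\omega=1$ and $\|\xi\|_\star=\|\zeta\|_\circ$. Equal errors give $\|\zeta\|_\circ=\sigma T$. For orthogonal errors, the two window estimates above apply with $\tau=S=1$ and $J=\lceil\sqrt T\rceil$, and they give $\Theta(\sigma T^{3/4})$. For alternating errors, the choices $\psi(t)=\zeta(t)/(2\sigma\sqrt T)$ in~\eqref{eq:circ} and $B=Z$ in~\eqref{eq:three} give $\sigma\sqrt T/2\le\|\zeta\|_\circ\le\sigma\sqrt{T/2}$.

\section{}\label{app:random}
\noindent Let $x=w_\cS-v$. In period $k$, define
\[
b_i(t)=\eta\sum_{s=t_{k-1}+1}^{t}\delta_i(s)-\eta\sum_{s=t+1}^{t_k}\zeta(s),\qquad y_i(t)=e_i(t)+b_i(t).
\]
The weighted root mean square of the $b_i(t)$ is at most $\eta\tau\sigma$. By~\eqref{eq:rec}, $y_i(t)=y_i(t-1)-g$ with $g=M_{i,t}e_i(t-1)$. By~\eqref{eq:secant} and $1/\omega\le h$,
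\[
\|y_i(t)\|^2-\|y_i(t-1)\|^2\le-\omega\|g\|^2-2\langle g,b_i(t-1)\rangle\le h\|b_i(t-1)\|^2 .
\]
Since $x(t_k)=\sum_i a_{k,i}y_i(t_k)$, it follows that
\[
\|x(t_k)\|^2\le\Big\|x(t_{k-1})-\eta\sum_{s\in\cT_k}\zeta(s)\Big\|^2+h\tau^3\eta^2\sigma^2 .
\]
The errors $\xi$ do not depend on the sampling. Conditionally on earlier periods, $\sum_{s\in\cT_k}\zeta(s)$ therefore has mean zero and second moment at most $\tau^2\sigma^2/S$. Taking expectations and summing over the $K=T/\tau$ periods completes the proof.

\begin{thebibliography}{99}
\bibitem{mcmahan} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{source} S.~Wang, M.~Lee, S.~Hosseinalipour, R.~Morabito, M.~Chiang, and C.~G. Brinton, ``Device sampling for heterogeneous federated learning: Theory, algorithms, and implementation,'' in \emph{IEEE INFOCOM}, 2021, arXiv:2101.00787.
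\bibitem{adaptive} S.~Wang, T.~Tuor, T.~Salonidis, K.~K. Leung, C.~Makaya, T.~He, and K.~Chan, ``Adaptive federated learning in resource constrained edge computing systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~37, 2019.
\bibitem{journal} S.~Wang, R.~Morabito, S.~Hosseinalipour, M.~Chiang, and C.~G. Brinton, ``Device sampling and resource optimization for federated learning in cooperative edge networks,'' arXiv:2311.04350.
\bibitem{hardt} M.~Hardt, B.~Recht, and Y.~Singer, ``Train faster, generalize better: Stability of stochastic gradient descent,'' in \emph{ICML}, 2016.
\bibitem{ahn} K.~Ahn, P.~Jain, Z.~Ji, S.~Kale, P.~Netrapalli, and G.~I. Shamir, ``Reproducibility in optimization: Theoretical framework and limits,'' arXiv:2202.04598.
\bibitem{amir} I.~Amir, R.~Livni, and N.~Srebro, ``Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization,'' arXiv:2202.13328.
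\bibitem{glasgow} M.~Glasgow, H.~Yuan, and T.~Ma, ``Sharp bounds for federated averaging (local SGD) and continuous perspective,'' in \emph{AISTATS}, 2022.
\bibitem{patel24} K.~K. Patel et al., ``The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication,'' in \emph{COLT}, 2024.
\bibitem{patel26} K.~K. Patel, R.~Islamov, S.~U. Stich, A.~Lucchi, E.~Gorbunov, and L.~Wang, ``What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity,'' arXiv:2607.14731.
\bibitem{benaim} M.~Bena\"im, ``Dynamics of stochastic approximation algorithms,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}, 1999.
\bibitem{wangji} S.~Wang and M.~Ji, ``A unified analysis of federated learning with arbitrary client participation,'' in \emph{NeurIPS}, 2022.
\bibitem{cho} Y.~J. Cho et al., ``On the convergence of federated averaging with cyclic client participation,'' arXiv:2302.03109.
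\bibitem{koloskova} A.~Koloskova, R.~McKenna, Z.~Charles, K.~Rush, and B.~McMahan, ``Gradient descent with linearly correlated noise: Theory and applications to differential privacy,'' in \emph{NeurIPS}, 2023.
\bibitem{mania} H.~Mania et al., ``Perturbed iterate analysis for asynchronous stochastic optimization,'' \emph{SIAM J. Optim.}, vol.~27, 2017.
\bibitem{drori} Y.~Drori and M.~Teboulle, ``Performance of first-order methods for smooth convex minimization: A novel approach,'' \emph{Math. Program.}, vol.~145, 2014.
\bibitem{taylor} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol.~161, 2017.
\bibitem{nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
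\end{thebibliography}
\end{document}
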